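# EGOROV AND LUSIN TYPE THEOREMS AND TIGHTNESS IN SET-VALUED INTEGRATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a separable Banach space. Over a nonatomic probability space, we show that tightness with respect to measurable weakly compact valued multifunctions reduces to tightness with respect to fixed weakly compact sets if and only if Egorov's theorem holds for the weak topology of $E$. This is also equivalent to Egorov's theorem and to Lusin's theorem for the linear topology, and to the absence from $E$ of an explicit kind of dyadic tree. If $E$ does not contain $\ell_1$, these properties hold exactly when $E^*$ is separable. They hold whenever the weak topology has a countable $k$-network. The validity of the converse for all separable $E$ is equivalent to the perfect set property for coanalytic sets.

*2020 Mathematics Subject Classification.* Primary 28B20, 46G10; Secondary 46B20, 03E15.

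*Key words and phrases.* Egorov theorem, Lusin theorem, linear topology, Mazur convergence, multifunction, tightness, $\aleph_0$-space, coanalytic set.

## 1. Introduction

Let $cwk(E)$ be the family of nonempty convex weakly compact subsets of a separable Banach space $E$. Castaing and Saadoune [7] proved Mazur, Komlós and Fatou type theorems for bounded sequences $(X_n)$ of $cwk(E)$-valued multifunctions under the following tightness condition:

(∗) for each $\varepsilon>0$, some measurable multifunction $\Gamma_\varepsilon:\Omega\to cwk(E)$ satisfies $\mu(X_n\subset\Gamma_\varepsilon)\ge1-\varepsilon$ for all $n$.

In Prokhorov's notion of tightness, $\Gamma_\varepsilon$ is a fixed set. We ask: *for which spaces $E$ does it matter that $\Gamma_\varepsilon$ may depend on $\omega$?* Two partial answers are known. By a result of Rodríguez [16, Proposition 2.8], it does not matter in subspaces of strongly weakly compactly generated (SWCG) spaces. It does matter in a space built by Batt and Hiermeyer [5]; see the proof of [16, Theorem 2.10]. A characterization does not seem to have been sought.

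A second question comes from [7, Theorem 3.3], which produces convex combinations converging almost everywhere in the linear topology $\tau_L$. For single-valued functions this is norm convergence, so it is almost uniform. *Can it be made almost uniform for multifunctions?*

The two questions have the same answer. Section 3 isolates the only obstruction, which we call a split tree. When it is present, there is a bounded sequence of functions which tends weakly to $0$ at every point, and yet almost surely leaves any given weakly compact set for good (Proposition 3.4). Section 4 contains the main result (Theorem 4.1). The absence of split trees is equivalent to a positive solution of either problem, to Egorov's theorem for the weak topology, and to Egorov's and Lusin's theorems for $\tau_L$. In Section 5 we show that these properties hold in weakly $\aleph_0$-spaces (Proposition 5.1), which extends the separable case of Rodríguez's result. Among spaces without $\ell_1$, they characterize the separability of the dual (Theorem 5.2). In Section 6 we prove that the converse of Proposition 5.1 is equivalent to the perfect set property for coanalytic sets (Theorem 6.1). Sections 3 to 5 use no additional axiom.

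The closest work in method is that of Avilés, Plebanek and Rodríguez [2]. They apply the dichotomies of Feng [9] and Todorcevic [20] to a different problem, the Tukey classification of lattices of weakly compact sets. They also use coanalytic sets as a source of examples. Other borrowed ideas are credited where they occur.

## 2. Notations and terminology

$E$ is a real separable Banach space, and $\overline B_E$, $\overline B_{E^*}$ are the closed unit balls of $E$ and $E^*$. Balls of $E^*$ carry the weak\* topology. The *linear topology* $\tau_L$ on $cwk(E)$ [6] is the weakest topology making continuous all the maps
$$K\mapsto\delta^*(x^*,K):=\sup_{x\in K}\langle x^*,x\rangle\quad(x^*\in E^*),\qquad K\mapsto d(x,K)\quad(x\in E).$$

Fix a sequence $(e_k^*)_{k\ge1}$ in $\overline B_{E^*}$ which separates points, and put $\rho(x):=\sum_k2^{-k}|\langle e_k^*,x\rangle|$. Bounded sets are totally bounded for the norm $\rho$. On a weakly compact set $W$, $\rho$ induces the weak topology. In particular $C(W)$ is separable, so there is a countable set $D_W\subset E^*$ which is dense in $E^*$ for uniform convergence on $W$.

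$(\Omega,\mathcal F,\mu)$ is a complete probability space. For $y=(y_n)\in E^{\mathbb N}$ let $K(y):=\overline{co}\{y_n:n\in\mathbb N\}$. A multifunction $X:\Omega\to cwk(E)$ is measurable if and only if $X=K(u)$ for some measurable $u:\Omega\to E^{\mathbb N}$ [8, Chapter III]. In that case $\{X\subset F\}\in\mathcal F$ for every closed convex set $F$.

The space $\mathcal L^1_{cwk(E)}(\mu)$ consists of the measurable $X$ for which $|X|:=\sup_{x\in X}\|x\|$ is integrable. A sequence $(X_n)$ in it is *bounded* if $\sup_n\int|X_n|\,d\mu<\infty$. Functions, in particular elements of $L^1_E(\mu)$, are regarded as singleton-valued multifunctions.

A sequence $(X_n)$ of measurable $cwk(E)$-valued multifunctions is

- *$cwk(E)$-tight* if (∗) holds;
- *uniformly tight* if (∗) holds with constant multifunctions $\Gamma_\varepsilon$;
- *dominated* if some measurable $\Gamma:\Omega\to cwk(E)$ contains every $X_n$.

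We say that $X_n\to X_\infty$ *almost uniformly for $\tau_L$* if, for each $\varepsilon>0$, there is $A\in\mathcal F$ with $\mu(A)\ge1-\varepsilon$ such that, for all $x^*\in E^*$ and $x\in E$,
$$\delta^*(x^*,X_n)\to\delta^*(x^*,X_\infty)\quad\text{and}\quad d(x,X_n)\to d(x,X_\infty)\quad\text{uniformly on }A.$$
Functions $u_n$ converge to $u$ *weakly uniformly on $A$* if $\sup_A|\langle x^*,u_n-u\rangle|\to0$ for every $x^*$. They converge *weakly almost uniformly* if this happens on sets of measure arbitrarily close to $1$.

We refer to [13] for descriptive set theory. Let $\mathcal R\subset E^{\mathbb N}$ be the set of relatively weakly compact sequences. By Grothendieck's double limit criterion, $y\notin\mathcal R$ if and only if either $y$ is unbounded, or there are integers $n_i$ and functionals $x_j^*\in\overline B_{E^*}$ such that the two iterated limits of $\langle x_j^*,y_{n_i}\rangle$ exist and differ. Hence $\mathcal R$ is coanalytic, and so universally measurable.

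Finally, $T:=\{0,1\}^{<\mathbb N}$ is the dyadic tree and $\Delta:=\{0,1\}^{\mathbb N}$ is the Cantor set, with its completed coin-tossing measure $\lambda$. We write $|s|$ for the length of a node and $st$ for concatenation. We put $\gamma|n:=(\gamma(0),\dots,\gamma(n-1))$, and $s\prec\gamma$ means that $s$ is an initial segment of $\gamma$.

## 3. Countable separation and split trees

A family $\mathcal K\subset cwk(E)$ is *countably separated* if there are closed convex sets $F_m$ $(m\in\mathbb N)$ with the following property: whenever $K\in\mathcal K$, $x^*\in E^*$ and $r>\delta^*(x^*,K)$, there is $m$ with
$$K\subset F_m\subset\{x^*\le r\}.$$

A *split tree* is a bounded family $(x_s)_{s\in T}$ in $E$ such that, for every $\gamma\in\Delta$:

(S0) $x_{\gamma|n}\to0$ weakly along the set $\{n:\gamma(n)=0\}$, if this set is infinite;

(S1) there is $x_\gamma^*\in E^*$ such that $\langle x_\gamma^*,x_{\gamma|n}\rangle\ge1$ whenever $\gamma(n)=1$.

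This is a linear version of the standard gap of $0$-chains and $1$-chains (see [3]). For example, $x_s:=e_{s1}$ is a split tree in the James tree space [11] and in the Batt–Hiermeyer space. In both spaces, infinite antichains span $\ell_2$ and summation along a branch is a bounded functional.

The first lemma is standard.

**Lemma 3.1.** *Suppose that $H$ is a compact metric space and that $X:H\to cwk(E)$ is such that $\delta^*(x^*,X(\cdot))$ is upper semicontinuous for every $x^*$. Then some $W\in cwk(E)$ contains all the values of $X$.*

*Proof.* The union of the values is bounded, by the uniform boundedness principle. Let $x_j\in X(t_j)$, where we may assume $t_j\to t$. A weak\* cluster point $x^{**}\in E^{**}$ of $(x_j)$ satisfies $\langle x^{**},x^*\rangle\le\delta^*(x^*,X(t))$ for all $x^*$. Since $X(t)$ is convex and weak\* compact in $E^{**}$, we get $x^{**}\in X(t)$. The theorems of Eberlein and Krein finish the proof. □

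**Proposition 3.2.** *Suppose that $\{K(y):y\in Y\}$ is countably separated for every compact $Y\subset\mathcal R$. Then for every measurable $X:\Omega\to cwk(E)$ and every $\varepsilon>0$ there is $W\in cwk(E)$ with $\mu(X\subset W)\ge1-\varepsilon$.*

*Proof.* Write $X=K(u)$ and let $\nu$ be the law of $u$. The set $\mathcal R$ is $\nu$-measurable and contains the range of $u$, so $\nu(\mathcal R)=1$. Choose a compact $Y\subset\mathcal R$ with $\nu(Y)>1-\varepsilon$, and a corresponding sequence $(F_m)$.

By the scalar Lusin theorem there is a compact $H\subset Y$ with $\nu(H)>1-\varepsilon$ such that each set $\{y\in H:K(y)\subset F_m\}$ is relatively open in $H$. Let $y\in H$ and $r>\delta^*(x^*,K(y))$. Pick $m$ with $K(y)\subset F_m\subset\{x^*\le r\}$. Then $\delta^*(x^*,K(\cdot))\le r$ on a neighbourhood of $y$ in $H$. So Lemma 3.1 applies to $K(\cdot)$ on $H$, and it gives $W$ with $X\subset W$ on $\{u\in H\}$. □

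Let $\theta=(a,b,N)$, where $a<b$ are rational and $N\ge1$ is an integer. Put
$$Z_\theta:=\{(y,x^*)\in\mathcal R\times N\overline B_{E^*}:\ \|y_n\|\le N\text{ and }\langle x^*,y_n\rangle\le a\text{ for all }n\}.$$
This set is closed in $\mathcal R\times N\overline B_{E^*}$. Call $Z\subset Z_\theta$ *free* if $\langle z^*,y_n\rangle\le b$ for all $n$ and all $(y,x^*),(z,z^*)\in Z$. Call it *$\sigma$-free* if it is a countable union of free sets.

**Lemma 3.3.** (i) *If $Y\subset\mathcal R$ and $Z_\theta\cap(Y\times E^*)$ is $\sigma$-free for every $\theta$, then $\{K(y):y\in Y\}$ is countably separated.*

(ii) *If some $Z_\theta$ has a compact subset which is not $\sigma$-free, then $E$ contains a split tree.*

*Consequently, the hypothesis of Proposition 3.2 holds if $E$ contains no split tree.*

*Proof.* (i) Write $Z_\theta\cap(Y\times E^*)=\bigcup_mZ_{\theta,m}$ with $Z_{\theta,m}$ free, and set
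$$F_{\theta,m}:=\overline{co}\,\bigcup\{K(y):(y,x^*)\in Z_{\theta,m}\}.$$
Let $y\in Y$ and $r>\delta^*(x^*,K(y))$. Choose $\theta$ with $(y,x^*)\in Z_\theta$ and $b\le r$, and then $m$ with $(y,x^*)\in Z_{\theta,m}$. Freeness gives $K(y)\subset F_{\theta,m}\subset\{x^*\le r\}$.

(ii) *Step 1.* We follow the usual proof of the open graph dichotomy [9, 20]. Let $Z\subset Z_\theta$ be compact and not $\sigma$-free. The union of the relatively open $\sigma$-free subsets of $Z$ is $\sigma$-free, by the Lindelöf property. Its complement $P$ in $Z$ is therefore nonempty and compact, and no nonempty relatively open subset of $P$ is free.

Put $c:=(a+b)/2$ and $V_\emptyset:=P$. We construct nonempty relatively open sets $V_s\subset P$ and vectors $w_s\in N\overline B_E$ such that $\overline{V_{s0}}\cup\overline{V_{s1}}\subset V_s$ and
$$d(w_s,K(y))<2^{-|s|}\quad\text{and}\quad\langle x^*,w_s\rangle<c\qquad\text{for }(y,x^*)\in V_{s0},\tag{3.3.1}$$
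$$\langle x^*,w_s\rangle>b\qquad\text{for }(y,x^*)\in V_{s1}.\tag{3.3.2}$$
Given $V_s$, which is not free, there are $(y,x^*),(z,z^*)\in V_s$ and $n$ with $\langle z^*,y_n\rangle>b$. Put $w_s:=y_n$, so that $\langle x^*,w_s\rangle\le a$. Small enough neighbourhoods of $(y,x^*)$ and of $(z,z^*)$ serve as $V_{s0}$ and $V_{s1}$.

For $\xi\in\Delta$, compactness gives a point $(y^\xi,z_\xi^*)\in\bigcap_nV_{\xi|n}$. By (3.3.1), the set $L_\xi:=\{w_s:s0\prec\xi\}$ is relatively weakly compact and $z_\xi^*<c$ on it. By (3.3.2), $\langle z^*_\xi,w_s\rangle>b$ whenever $s1\prec\xi$.

*Step 2.* We define nodes $t(s),p(s),q(s)$ by induction, starting from $t(\emptyset):=\emptyset$. Given $t(s)$, total boundedness for $\rho$ yields $k<l$ such that $p(s):=t(s)0^k$ and $q(s):=t(s)0^l$ satisfy
$$\rho(w_{q(s)}-w_{p(s)})\le2^{-|s|}.\tag{3.3.3}$$
Put $t(si):=q(s)i$ for $i=0,1$, and
$$x_s:=(b-c)^{-1}(w_{q(s)}-w_{p(s)}).$$
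This family is bounded. Fix $\gamma\in\Delta$, and let $\xi$ be the branch through the nodes $t(\gamma|n)$. Then $p(\gamma|n)0\prec\xi$ and $q(\gamma|n)\gamma(n)\prec\xi$ for all $n$.

If $\gamma(n)=1$, it follows that $\langle z_\xi^*,x_{\gamma|n}\rangle\ge1$, which is (S1). If $\gamma(n)=0$, then $x_{\gamma|n}$ lies in the relatively weakly compact set $(b-c)^{-1}(L_\xi-L_\xi)$. Together with (3.3.3), this gives (S0).

The last assertion of the lemma holds because $Z_\theta\cap(Y\times E^*)$ is compact when $Y\subset\mathcal R$ is compact. □

In the presence of a split tree, uniform tightness fails in an extreme way.

**Proposition 3.4.** *Suppose that $E$ contains a split tree and $\mu$ is nonatomic. Then there is a uniformly bounded sequence of measurable functions $v_k:\Omega\to E$ such that:*

(1) *$v_k(\omega)\to0$ weakly for every $\omega$, so that $(v_k)$ is dominated;*

(2) *for each weakly compact $W\subset E$, almost surely $v_k\in W$ for only finitely many $k$;*

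(3) *no subsequence of $(v_k)$ converges weakly uniformly on a set of positive measure.*

*Proof.* Take a measurable map $\omega\mapsto\gamma\in\Delta$ with law $\lambda$. Put $v_k(\omega):=x_{\gamma|n}$, where $n$ is the position of the $k$-th zero of $\gamma$. On the null set where $\gamma$ has finitely many zeros, put $v_k:=0$ for all $k$. Then (1) follows from (S0), and $\overline{co}\{v_k:k\ge1\}$ dominates the sequence.

For (2), we note the following property of any fixed set $S\subset T$:

(3.4.1) almost surely, if $\{n:\gamma|n\in S\}$ is infinite, then $\gamma(n)$ takes each of the values $0$ and $1$ infinitely often on this set.

Indeed, $\gamma(n)$ is independent of $\gamma|n$. Hence, for $i\in\{0,1\}$, the probability that there are at least $k+l$ visits to $S$, with the visits numbered $k+1,\dots,k+l$ all followed by the digit $i$, is at most $2^{-l}$.

Let $\gamma$ satisfy (3.4.1) for $S:=\{s:x_s\in W\}$ and for all the sets $S_j:=\{s\in S:\rho(x_s)\ge1/j\}$. Suppose that $\gamma|n\in S$ infinitely often. Then this happens infinitely often with $\gamma(n)=1$. The corresponding vectors lie in the weakly compact set $W\cap\{x_\gamma^*\ge1\}$, on which $\rho\ge1/j$ for some $j$. So $\gamma|n\in S_j$ infinitely often, and therefore infinitely often with $\gamma(n)=0$. This contradicts (S0) and proves (2).

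For (3), suppose that $(v_{k_j})$ converges weakly uniformly on a set $A$ with $\mu(A)>0$. The limit is $0$. Each $v_k$ is countably valued, so we can shrink $A$, keeping its measure positive, until every $v_k(A)$ is finite. Apply Lemma 3.1 on $\mathbb N\cup\{\infty\}$ to the sets $co\,v_{k_j}(A)$ and $\{0\}$. We obtain a weakly compact set containing every $v_{k_j}(A)$, contrary to (2). □

## 4. Tightness, Egorov and Lusin theorems

We shall use the following case of [7, Theorem 3.3]: *if $(X_n)$ is bounded in $\mathcal L^1_{cwk(E)}(\mu)$ and dominated, then there are $\widetilde X_n\in co\{X_m:m\ge n\}$ which $\tau_L$-converge a.e. to an element of $\mathcal L^1_{cwk(E)}(\mu)$.* Convex combinations of sets are taken in the sense of Minkowski.

**Theorem 4.1.** *Suppose that $E$ is a separable Banach space and $\mu$ is nonatomic. The following are equivalent.*

(a) *$E$ contains no split tree.*

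(b) *Every $cwk(E)$-tight sequence of measurable $cwk(E)$-valued multifunctions is uniformly tight.*

(c) *Every bounded $cwk(E)$-tight sequence in $L^1_E(\mu)$ has a uniformly tight subsequence.*

(d) *For every Lebesgue measurable $X:[0,1]\to cwk(E)$, there are compact sets of measure arbitrarily close to $1$ on which the restriction of $X$ is $\tau_L$-continuous.*

(e) *For measurable $cwk(E)$-valued multifunctions, $\tau_L$-convergence a.e. implies almost uniform $\tau_L$-convergence.*

(f) *For measurable $E$-valued functions, weak convergence a.e. implies weak almost uniform convergence.*

(g) *For every bounded dominated sequence $(X_n)$ in $\mathcal L^1_{cwk(E)}(\mu)$, there are $\widetilde X_n\in co\{X_m:m\ge n\}$ which converge almost uniformly for $\tau_L$.*

*Moreover, (a) implies the other statements without the assumption that $\mu$ is nonatomic.*

*Proof. Step 1. (a) implies the other statements.* By Lemma 3.3, the conclusion of Proposition 3.2 holds on every complete probability space. Applying it to $\Gamma_{\varepsilon/2}$ gives (b), and hence (c).

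For $K,W\in cwk(E)$ with $K\subset W$, we have
$$|\delta^*(x^*,K)-\delta^*(y^*,K)|\le\sup_W|x^*-y^*|,\qquad|d(x,K)-d(y,K)|\le\|x-y\|.\tag{4.1.1}$$
Let $D$ be a countable dense subset of $E$.

To prove (d), choose $W$ such that $\{X\subset W\}$ has measure greater than $1-\varepsilon$. This set has a compact subset $H$, of measure greater than $1-\varepsilon$, on which the countably many functions $\delta^*(y^*,X)$ $(y^*\in D_W)$ and $d(y,X)$ $(y\in D)$ are continuous. By (4.1.1), $X|_H$ is $\tau_L$-continuous.

To prove (e), let $X_n\to X_\infty$ a.e. for $\tau_L$. By Lemma 3.1, the multifunction $\Gamma:=\overline{co}\bigcup_{n\le\infty}X_n$ is $cwk(E)$-valued outside a null set, on which we redefine it as $\{0\}$. It is measurable. Choose $W$ with $\mu(\Gamma\subset W)>1-\varepsilon$. The scalar Egorov theorem gives a set $A$ with $\mu(A)>1-\varepsilon$ on which $X_n\subset W$ for all $n\le\infty$, and on which $\delta^*(y^*,X_n)$ and $d(y,X_n)$ converge uniformly for all $y^*\in D_W$ and $y\in D$. By (4.1.1), the same holds for all $x^*\in E^*$ and $x\in E$.

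Statement (g) follows from (e) and the theorem recalled above.

To prove (f), let $u_n\to u$ weakly a.e., and let $X_n$ be the segment $[0,u_n-u]$. Almost everywhere, $\delta^*(x^*,X_n)\to0$ for all $x^*$. Also $d(x,X_n)\to\|x\|$ for all $x$, because $0\in X_n$ and the norm is weakly lower semicontinuous. Now apply (e), noting that $|\langle x^*,u_n-u\rangle|=\max_\pm\delta^*(\pm x^*,X_n)$.

*Step 2. If (a) fails, so does each of the other statements.* Let $(v_k)$ be given by Proposition 3.4. By (2), $\mu(v_k\in W)\to0$ for every weakly compact $W$. So (c) and (b) fail. By (3), (f) fails. Hence (e) fails, since (f) was deduced from (e) alone.

Next take $\Omega=[0,1]$ and $X:=\overline{co}\{v_k:k\ge1\}$. If the restriction of $X$ to a compact set of positive measure were $\tau_L$-continuous, Lemma 3.1 would contradict (2). So (d) fails.

Finally, on the given space $\Omega$, put $X_n:=\overline{co}\{v_k:k\ge n\}$. This sequence is bounded, dominated and decreasing, and $0\in X_n$. If $\widetilde X_n$ is a convex combination of $X_n,\dots,X_{k_n}$, then
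$$v_{k_n}\in X_{k_n}\subset\widetilde X_n\subset X_n.$$
Thus $\delta^*(x^*,\widetilde X_n)\to0$ pointwise, and $|\langle x^*,v_{k_n}\rangle|\le\max_\pm\delta^*(\pm x^*,\widetilde X_n)$. Almost uniform convergence of $(\widetilde X_n)$ would therefore contradict (3). So (g) fails. □

We say that $E$ has the *Egorov property* if it satisfies these conditions. By (a), the property does not depend on the nonatomic measure $\mu$. It is invariant under isomorphisms and passes to closed subspaces.

**Remark.** For single-valued sequences, (g) holds in every $E$, because $\tau_L$-convergence of singletons is norm convergence. Thus convex combinations repair the failure of Egorov's theorem for such sequences, but not for multifunctions.

## 5. Applications: weakly $\aleph_0$-spaces and spaces without $\ell_1$

The space $E$ is a *weakly $\aleph_0$-space* [15, 10] if its weak topology has a countable $k$-network. This means that there is a countable family of sets such that, whenever $K\subset U$ with $K$ weakly compact and $U$ weakly open, some finite union of members of the family lies between $K$ and $U$.

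**Proposition 5.1.** *A separable Banach space $E$ is a weakly $\aleph_0$-space if and only if $cwk(E)$ is countably separated. In that case $E$ has the Egorov property.*

*Proof.* Given a countable $k$-network, take for the sets $F_m$ the closed convex hulls of the finite unions of its members.

Conversely, let $(F_m)$ witness countable separation, and let $K\subset U$ be as above. For $x\in K$, choose finitely many $x_i^*\in E^*$ and numbers $r_i>r_i'>\langle x_i^*,x\rangle$ such that $\bigcap_i\{x_i^*\le r_i\}\subset U$. The set
$$K_x:=\overline{co}\,K\cap\bigcap_i\{x_i^*\le r_i'\}$$
belongs to $cwk(E)$ and is a relative weak neighbourhood of $x$ in $\overline{co}\,K$. There are indices $m_i$ with $K_x\subset\bigcap_iF_{m_i}\subset U$. Finitely many sets $K_x$ cover $K$, so the finite intersections of the $F_m$ form a $k$-network.

The last assertion follows from Proposition 3.2, which yields (b) of Theorem 4.1. □

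**Remark.** The known examples of weakly $\aleph_0$-spaces are easy to recognize in this form. If $E^*$ is separable, use the sets $N\overline B_E\cap\{y^*\le r\}$, with $r$ rational and $y^*$ in a countable norm dense set.

Suppose instead that $E$ is SWCG [17]. That is, some $G\in cwk(E)$ is such that every weakly compact set lies, for each $k$, in some $nG+k^{-1}\overline B_E$. Use the sets $(nG+k^{-1}\overline B_E)\cap\{y^*\le r\}$, where $y^*$ runs through countable subsets of the balls $N\overline B_{E^*}$ which are dense for uniform convergence on $G$.

A separable subspace of an arbitrary SWCG space lies in a separable complemented subspace, by the Amir–Lindenstrauss theorem, and the latter is again SWCG. So all the separable spaces covered by [16, Proposition 2.8] are included.

A space not containing $\ell_1$ is a weakly $\aleph_0$-space only if its dual is separable [10, Corollary 5.6]. The same dividing line appears in [2, Theorem 6.1]. We show that the Egorov property already forces this conclusion. Two classical results are needed.

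*Stegall's theorem* [18]. If $E$ is separable and $E^*$ is not, there are $y_s\in2\overline B_E$ $(s\in T)$ and $y_\gamma^*\in\overline B_{E^*}$ $(\gamma\in\Delta)$ such that $\langle y^*_\gamma,y_s\rangle\ge3/4$ if $s\prec\gamma$, and $|\langle y^*_\gamma,y_s\rangle|\le1/4$ otherwise.

*Talagrand's theorem* [19]. If $E$ does not contain $\ell_1$ and $(u_n)$ is a uniformly bounded sequence in $L^1_E(\mu)$, there are $g_k\in co\{u_n:n\ge k\}$ such that $(g_k(\omega))$ is weakly Cauchy for almost every $\omega$.

**Theorem 5.2.** *Suppose that $E$ is a separable Banach space with no subspace isomorphic to $\ell_1$. Then $E$ has the Egorov property if and only if $E^*$ is separable.*

*Proof.* Sufficiency was noted above. Suppose that $E^*$ is not separable, and apply Talagrand's theorem on $(\Delta,\lambda)$ to $u_n(\gamma):=y_{\gamma|n}$. After passing to a subsequence, there are integers $p_1<p_2<\cdots$ with
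$$g_k\in co\{u_n:p_k<n\le p_{k+1}\}.$$
The functions $g_{k-1}-g_k$ tend weakly to $0$ a.e.

Let $A\subset\Delta$ have positive measure, and let $\gamma$ be a density point of $A$. For large $k$, the set $A$ fills more than half of the cylinder determined by $\gamma|p_k$. So there is $\gamma_k\in A$ with $\gamma_k|p_k=\gamma|p_k$ and $\gamma_k(p_k)\ne\gamma(p_k)$. Then
$$\langle y_\gamma^*,g_{k-1}(\gamma_k)-g_k(\gamma_k)\rangle\ge\tfrac34-\tfrac14.$$
Hence the convergence is not weakly uniform on $A$, and (f) of Theorem 4.1 fails. □

**Corollary 5.3.** *If $H$ is a compact metric space, then $C(H)$ has the Egorov property if and only if $H$ is countable.*

*Proof.* If $H$ is countable, the dual is separable. Otherwise $C(H)$ contains a copy of every separable Banach space, and in particular of the James tree space. □

## 6. The converse of Proposition 5.1 and coanalytic sets

Consider the statement

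(P) every uncountable coanalytic subset of $\Delta$ contains a nonempty perfect set.

It fails in Gödel's constructible universe. It holds if there is a measurable cardinal, and it is consistent relative to an inaccessible cardinal (see [12]).

**Theorem 6.1.** *The following are equivalent in ZFC.*

(a) *Every separable Banach space with the Egorov property is a weakly $\aleph_0$-space.*

(b) *Every Banach space with an unconditional basis and the Egorov property is a weakly $\aleph_0$-space.*

(c) *Statement* (P) *holds.*

The implication (b)⇒(c) requires a construction. It combines the additivity over antichains of the stopping time space [4] with a Tsirelson type norm in the sense of Argyros and Deliyanni [1]. The use of such norms to encode descriptive set theory goes back to Kurka [14]. For a different basis attached to a coanalytic set, see [2, Theorem 7.12].

Suppose that $\Lambda\subset\Delta$ is uncountable and coanalytic and has no nonempty perfect subset. Let $\mathcal N$ be the space of sequences $\alpha=(\alpha_i)_{i\ge1}$ of positive integers. Choose a continuous surjection $\varphi:\mathcal N\to\Delta\setminus\Lambda$. For $1\le n_1<\dots<n_i$, put
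$$U(n_1,\dots,n_i):=\{\varphi(\alpha)|i:\ \alpha\in\mathcal N,\ \alpha_1\le n_1,\dots,\alpha_i\le n_i\}.$$
These sets have the following property:

(6.1.1) if $\gamma\in\Lambda$ and $n_1<n_2<\cdots$, then $\gamma|i\in U(n_1,\dots,n_i)$ for only finitely many $i$.

Otherwise, the corresponding witnesses would have a subsequence converging to some $\alpha\in\mathcal N$, and then $\varphi(\alpha)=\gamma$.

Given $1\le n_1<\dots<n_{k+1}$, we call *admissible* the sequence of sets
$$A_i:=\{s\in T:\ n_i\le|s|<n_{i+1},\ s|i\in U(n_1,\dots,n_i)\}\qquad(1\le i\le k).$$
Two subsets of $T$ are *incomparable* if each node of one is incomparable with each node of the other. Let $\mathcal G$ be the smallest set of finitely supported functions on $T$ which contains $0$ and all $\pm1_{\{s\}}$, and which satisfies:

(G1) $f+g\in\mathcal G$ if $f,g\in\mathcal G$ have incomparable supports;

(G2) $\frac12(f_1+\dots+f_k)\in\mathcal G$ if $(A_i)_{i\le k}$ is admissible and each $f_i\in\mathcal G$ is supported in $A_i$.

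By induction, the members of $\mathcal G$ take values in $[-1,1]$, and $\mathcal G$ is stable under multiplication by $\{-1,0,1\}$-valued functions. Let $E_\Lambda$ be the completion of $c_{00}(T)$ for the norm
$$\|x\|:=\sup_{f\in\mathcal G}\sum_sf(s)x(s).$$
The unit vectors $(e_s)$ form a normalized $1$-unconditional basis. Write $P_A$ for the coordinate projection on $A\subset T$, and $P_\gamma$ for the projection on the branch $\{\gamma|n:n\in\mathbb N\}$. From (G1) and (G2) we get
$$\|x+y\|=\|x\|+\|y\|\quad\text{if $x$ and $y$ have incomparable supports},\tag{6.1.2}$$
$$\|x\|\ge\tfrac12\sum_{i\le k}\|P_{A_i}x\|\quad\text{if $(A_i)_{i\le k}$ is admissible}.\tag{6.1.3}$$
The pointwise closure $\overline{\mathcal G}$ is a weak\* compact norming subset of the dual unit ball.

**Lemma 6.2.** *If $\gamma\in\Lambda$, then every bounded sequence in $P_\gamma E_\Lambda$ which tends to $0$ coordinatewise is weakly null.*

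*Proof.* Put $\Gamma_m:=\{\gamma|n:n\ge m\}$. For $f\in\overline{\mathcal G}$, let $c(f):=\lim_m\|f1_{\Gamma_m}\|$, in the dual norm. Let $c:=\sup_fc(f)\le1$. We claim that $c(f)\le c/2$ for every $f\in\overline{\mathcal G}$.

We may assume that $f$ is supported in $\Gamma_0$ and is the pointwise limit of functions $f^j\in\mathcal G$ supported in $\Gamma_0$. In (G1), at most one of the two summands is nonzero on $\Gamma_0$. So, by induction on the construction of $\mathcal G$, each $f^j$ either has at most one nonzero coordinate or has the form (G2). If the first case occurs infinitely often, then $c(f)=0$.

Otherwise we may assume that every $f^j$ has the form (G2), for a set of integers $I_j=\{n_1^j<\dots<n^j_{k_j+1}\}$. We may also assume that $1_{I_j}\to1_I$ pointwise for some $I\subset\mathbb N$.

Suppose that $I=\{n_1<n_2<\cdots\}$ is infinite. For each $i$, the first $i+1$ elements of $I_j$ are eventually $n_1,\dots,n_{i+1}$. So if $f(\gamma|n)\ne0$ for some $n\in[n_i,n_{i+1})$, then $\gamma|i\in U(n_1,\dots,n_i)$. By (6.1.1), $f$ has finite support, and $c(f)=0$.

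Suppose that $I$ is finite, and take $m$ larger than all its elements. For each $M\ge m$, the set $I_j$ eventually misses $[m,M]$. On the levels from $m$ to $M$, the function $2f^j$ then agrees either with $0$ or with one of its summands in (G2). Letting $j\to\infty$ and then $M\to\infty$, we obtain $2f1_{\Gamma_m}\in\overline{\mathcal G}$. Hence $c(f)\le c/2$.

This proves the claim, so $c=0$. A sequence as in the statement therefore tends to $0$ pointwise on $\overline{\mathcal G}$. Since $E_\Lambda$ embeds isometrically in $C(\overline{\mathcal G})$, the sequence is weakly null by dominated convergence. □

**Lemma 6.3.** *If $(z_j)$ is weakly null in $E_\Lambda$ and $\|P_\gamma z_j\|\to0$ for every $\gamma\in\Lambda$, then $\|z_j\|\to0$.*

*Proof.* Suppose not. After passing to a subsequence and making a perturbation which tends to $0$ in norm, we may assume that $\inf_j\|z_j\|>0$ and that $z_j$ is supported on the levels in $[l_j,l_{j+1})$, where $1\le l_1<l_2<\cdots$.

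For $V\subset\{0,1\}^i$, let $[V]:=\{\gamma:\gamma|i\in V\}$, and let $Q_V$ be the projection on the nodes extending a member of $V$. Let $\nu_j$ be the measure on $\Delta$ which, for each $s$ of length $l_j$, puts the mass $\|Q_{\{s\}}z_j\|$ at the point $s000\ldots$. By (6.1.2),
$$\nu_j([V])=\|Q_Vz_j\|\qquad(V\subset\{0,1\}^i,\ i\le l_j).\tag{6.3.1}$$
We may assume that $(\nu_j)$ converges weak\* to a nonzero measure $\nu$. In each of the two cases below we find a subsequence of $(z_j)$ with a lower $\ell_1$ estimate. This is impossible for a weakly null sequence.

*Case 1: $\nu(\Delta\setminus\Lambda)>0$.* By the Jankov–von Neumann theorem, $\varphi$ has a universally measurable right inverse. The image of $\nu|_{\Delta\setminus\Lambda}$ under this inverse charges a compact subset of $\mathcal N$. So there are $\beta\in\mathcal N$ and $\eta>0$ with $\nu(\varphi(\{\alpha:\alpha\le\beta\}))>\eta$.

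Put $V_i:=\{\varphi(\alpha)|i:\alpha\le\beta\}$. The clopen set $[V_i]$ has $\nu$-measure greater than $\eta$. Choose $j_1<j_2<\cdots$ such that $n_i:=l_{j_i}\ge\beta_i$ and $\nu_{j_i}([V_i])>\eta$. Then $V_i\subset U(n_1,\dots,n_i)$. By (6.1.3) and (6.3.1), for all scalars $a_i$,
$$\Big\|\sum_{i\le k}a_iz_{j_i}\Big\|\ge\frac\eta2\sum_{i\le k}|a_i|.$$

*Case 2: $\nu$ is carried by $\Lambda$.* Compact subsets of $\Lambda$ are countable. So, by inner regularity, there are $\gamma\in\Lambda$ and $\eta>0$ with $\nu(\{\gamma\})>2\eta$.

Starting from $m_1:=0$, choose $j_i$ with
$$l_{j_i}\ge m_i,\qquad\|Q_{\{\gamma|m_i\}}z_{j_i}\|>2\eta,\qquad\|P_\gamma z_{j_i}\|<\eta,$$
and put $m_{i+1}:=l_{j_i+1}$. Let $B_i$ consist of the nodes in the support of $z_{j_i}$ which extend $\gamma|m_i$ and are not on $\gamma$. Then $\|P_{B_i}z_{j_i}\|>\eta$. The nodes of $B_i$ leave $\gamma$ before level $m_{i+1}$, so the sets $B_i$ are pairwise incomparable. By unconditionality and (6.1.2),
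$$\Big\|\sum_{i\le k}a_iz_{j_i}\Big\|\ge\Big\|\sum_{i\le k}a_iP_{B_i}z_{j_i}\Big\|\ge\eta\sum_{i\le k}|a_i|.\qquad\square$$

**Proposition 6.4.** *The space $E_\Lambda$ has the Egorov property and is not a weakly $\aleph_0$-space.*

*Proof. Step 1.* We verify (f) of Theorem 4.1 on $[0,1]$. After subtracting the limit and modifying the functions on a null set, we may suppose that the $u_n$ are Borel and that $u_n(\omega)\to0$ weakly for every $\omega$. The map $(\gamma,x)\mapsto P_\gamma x$ is continuous, so the set
$$\Lambda_0:=\{\gamma\in\Delta:\ \limsup_n\|P_\gamma u_n(\omega)\|>0\text{ for some }\omega\}$$
is analytic.

If $\gamma\notin\Lambda$, then $P_{\gamma'}P_\gamma$ has finite rank for every $\gamma'\in\Lambda$. Lemma 6.3, applied to $(P_\gamma u_n(\omega))_n$, then shows that $\gamma\notin\Lambda_0$. Thus $\Lambda_0\subset\Lambda$. An analytic set with no nonempty perfect subset is countable, so $\Lambda_0\subset\{\gamma_1,\gamma_2,\dots\}$ for some points $\gamma_i\in\Lambda$.

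*Step 2.* Let $T_m$ be the set of nodes of length greater than $m$ which lie on none of $\gamma_1,\dots,\gamma_m$. We claim that
$$\lim_m\sup_n\|P_{T_m}u_n(\omega)\|=0\quad\text{for every }\omega.\tag{6.4.1}$$
The supremum is nonincreasing in $m$. If the claim fails at $\omega$, there are $\varepsilon>0$ and vectors $y_m=u_{n_m}(\omega)$ such that $z_m:=P_{T_m}y_m$ has norm greater than $\varepsilon$. Since $P_{T_m}x\to0$ for each $x$, we have $n_m\to\infty$. So $(y_m)$ is weakly null.

Along a subsequence, there are disjoint finite sets $J_m\subset T$ with $\|y_m-P_{J_m}y_m\|\to0$. With $B:=\bigcup_m(J_m\cap T_m)$, we get $\|z_m-P_By_m\|\to0$. So $(z_m)$ is weakly null along this subsequence.

If $\gamma$ is one of the $\gamma_i$, then $P_\gamma z_m=0$ for large $m$. For any other $\gamma$, we have $\|P_\gamma z_m\|\le\|P_\gamma y_m\|\to0$. This contradicts Lemma 6.3 and proves (6.4.1).

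*Step 3.* The scalar Egorov theorem gives a set $A$, of measure as close to $1$ as we wish, on which $\sup_n\|u_n\|$ is bounded, (6.4.1) holds uniformly, and each coordinate of $u_n$ tends to $0$ uniformly.

Let $(\omega_n)$ be any sequence in $A$. For fixed $m$, the set $T\setminus T_m$ is the union of a finite set and $m$ branches belonging to $\Lambda$. So $P_{T\setminus T_m}u_n(\omega_n)\to0$ weakly, by Lemma 6.2. Letting $m\to\infty$, we see that $u_n(\omega_n)\to0$ weakly. Since $(\omega_n)$ was arbitrary, $u_n\to0$ weakly uniformly on $A$.

*Step 4.* For $\gamma\in\Lambda$, the set $K_\gamma:=\overline{co}\{e_{\gamma|n}:n\in\mathbb N\}$ is weakly compact by Lemma 6.2. Let $f_\gamma$ be the indicator of the antichain formed by the nodes $(\gamma|n)i$ with $n\in\mathbb N$ and $i\ne\gamma(n)$. By (G1), $f_\gamma\in\overline{\mathcal G}$. Moreover,
$$\delta^*(f_\gamma,K_\gamma)=0,\qquad\delta^*(f_\gamma,K_{\gamma'})=1\quad(\gamma'\ne\gamma).$$
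A set lying between $K_\gamma$ and $\{f_\gamma\le1/2\}$ therefore contains no other $K_{\gamma'}$. Since $\Lambda$ is uncountable, $cwk(E_\Lambda)$ is not countably separated. By Proposition 5.1, $E_\Lambda$ is not a weakly $\aleph_0$-space. □

*Proof of Theorem 6.1.* The implication (a)⇒(b) is trivial, and (b)⇒(c) follows from Proposition 6.4.

For (c)⇒(a) we use a theorem of Feng [9]: *assume* (P), *and let $G$ be an open, symmetric, irreflexive relation on a coanalytic subset $Z$ of a Polish space. Then either $Z$ is a countable union of sets containing no $G$-related pair, or $Z$ contains a Cantor set in which any two distinct points are $G$-related.* Feng states this for sets of reals. The general form follows because every Polish space is a continuous bijective image of a closed subset of the irrationals.

Let $E$ have the Egorov property. Each $Z_\theta$ is coanalytic. Relate $(y,x^*)$ and $(z,z^*)$ when $\langle z^*,y_n\rangle>b$ or $\langle x^*,z_n\rangle>b$ for some $n$. This relation is open, symmetric and irreflexive, and the sets containing no related pair are exactly the free sets.

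A Cantor set as in Feng's second alternative would be compact and not $\sigma$-free. By Lemma 3.3(ii), $E$ would then contain a split tree, which is excluded. So every $Z_\theta$ is $\sigma$-free. Lemma 3.3(i), with $Y=\mathcal R$, shows that $cwk(E)$ is countably separated. Proposition 5.1 completes the proof. □

**Comments.** (1) For analytic $Z$, Feng's theorem holds without (P). Hence, in ZFC, the Egorov property and the weakly $\aleph_0$ property coincide for every $E$ for which $\mathcal R$ is analytic. By Theorem 5.2, they also coincide for every $E$ not containing $\ell_1$.

(2) In spaces with the Egorov property, the tightness hypothesis of [7, Theorems 4.1, 5.1 and 6.2] is ordinary uniform tightness. In every other separable space, and for every nonatomic $\mu$, those theorems apply to sequences with no uniformly tight subsequence, such as the one in Proposition 3.4.
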